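# A Short Proof of the VOWSS Inequality for Continuous State, Action, and Observation POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence guarantee of Lim, Tomlin and Sunberg for Voronoi Optimistic Weighted Sparse Sampling (VOWSS). Each value estimate is compared with the true value of the best action tried at its node. One identity and one induction then give the VOWSS inequality at every depth, with the original constants. The regret and concentration bounds that the theorem assumes are also derived from first principles, allowing for the dependence of actions and observations on the particles.

## I. Introduction

A partially observable Markov decision process (POMDP) models an agent that acts on noisy evidence about a hidden state. When states, actions and observations are all continuous, a tree search planner has to sample all three. VOWSS [1] chooses actions by Voronoi optimistic optimization (VOO) [2] and evaluates them by partially observable weighted sparse sampling (POWSS) [3]. The main theorem of [1] says that if the sampling widths make a VOO regret bound and a POWSS concentration bound hold throughout the tree, then the expected value error is at most an action term plus a state term.

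The original proof passes from the optimal value to the estimate through several auxiliary value functions. This paper makes two simplifications. First, it proves the theorem by a single induction on the tree that the algorithm actually builds. Second, it shows by elementary arguments that suitable widths exist, so no theorem of [1], [2] or [3] is used. Table I compares the proofs.

**Table I. Ingredients of the two proofs.**

| | Proof in [1] | This paper |
|---|---|---|
| Quantities between $V^\star$ and the estimate | Three | One |
| Error recursions | Two | One |
| Error terms | Six | Three |
| Action width | Regret theorem of [2] | Probability of hitting a ball |
| State width | Importance sampling and tree lemmas of [3] | Markov's inequality and a union bound |

Sections II and III fix notation and discuss earlier work. Section IV describes the action sampler, and Section V states the algorithm and its guarantees. The Appendix contains the conditions and complete proofs.

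## II. Preliminaries

*1) POMDP Formulation.* Consider a POMDP $(S,A,O,\mathcal T,\mathcal Z,R,\gamma)$ with transition density $\mathcal T$, observation density $\mathcal Z$, discount $\gamma\in[0,1)$, initial belief $b_0$ and finite horizon $D$. Write $bao$ for the Bayes update of belief $b$ after action $a$ and observation $o$. The optimal values satisfy $V^\star_D=0$ and

$$
Q^\star_d(b,a)=\mathbb E\big[R(s,a)+\gamma V^\star_{d+1}(bao)\mid b\big],\qquad V^\star_d(b)=\max_{a\in A}Q^\star_d(b,a).\tag{1}
$$

*2) Generative models.* A call to the simulator $G(s,a)$ uses fresh random numbers to return a next state $s'$, an observation $o$ and the reward $r=R(s,a)$.

## III. Additional Related Work

Backward induction on an event of simultaneous concentration comes from the sparse sampling analysis of Kearns, Mansour and Ng [4]. It was extended to weighted particles in [3] and [5] through a self-normalized importance sampling inequality. Liang et al. [6] use that inequality for continuous actions with a KL-penalized objective. Kong and Indelman [7] analyze a different planner under further assumptions on the observation density.

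The closest argument to the present one is that of Lev-Yehudi and Indelman [8], for a graph planner in fully observed problems. They also measure the loss of a sampled action set against $Q^\star$, and Lemma 2 below is the standard random search estimate that appears as their Proposition 2. Their induction requires this loss to be small at all nodes at once. Here only its weighted average over siblings must be small. An expected regret bound therefore suffices, and the action term does not depend on the state width.

The proof of Lemma 3 borrows two further ideas. Listing all possible outcomes of adaptive comparisons is the device used by Blum and Hardt [9]. The tail estimate is Hoeffding's convexity argument [10] in product form.

## IV. Voronoi Optimistic Optimization

As in the analysis of [1], progressive widening is set to add an action at every step, so it reduces to VOO. The first action is uniform on $A$. Each later action is uniform on $A$ with probability $\omega>0$. Otherwise it is drawn by uniform rejection sampling from the Voronoi cell of the action with the highest estimate so far, with ties going to the earlier action. A node evaluates $C_a$ actions in this way.

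Call the coin flips and uniform proposals at a node its *seed*. Given the seed, the $k$th action is determined by $k-1$ bits, which record whether each earlier action took the lead. There are fewer than $2^{C_a}$ such bit strings over all $k\le C_a$. Hence the node selects its actions from a list of

$$K\le 2^{C_a}$$

*candidates* that can be written down before any estimate is computed. If the actions depend only on the seed and the node's action–observation history, as when VOO runs on an exact objective, one can take $K=C_a$.

## V. Convergence Analysis

### A. VOWSS

The root holds $C_s$ independent samples from $b_0$ with equal weights. For a particle set $\bar b=\{(s_i,w_i)\}$, write

$$\langle y\rangle=\frac{\sum_i w_iy_i}{\sum_i w_i}.$$

**EstimateV$(\bar b,d)$.** Return $0$ if $d=D$. Otherwise choose $a_1,\dots,a_{C_a}$ by VOO, evaluating each with EstimateQ, and return $\hat V_d(\bar b)=\max_k\hat Q_d(\bar b,a_k)$.

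**EstimateQ$(\bar b,a,d)$.** Draw $(s_i',o_i,r_i)$ from $G(s_i,a)$ for every $i$. For every $j$, form the child $\overline{bao_j}=\{(s_i',\,w_i\mathcal Z(o_j\mid a,s_i'))\}_i$. Return

$$\hat Q_d(\bar b,a)=\big\langle r_i+\gamma\hat V_{d+1}(\overline{bao_i})\big\rangle .$$

Calls to these procedures are the *belief nodes* and *action nodes* of the tree. At each node, $b$ denotes the exact posterior for the history leading there.

### B. Convergence Guarantees

At a belief node, define the regret $\rho$ and the estimation error $e$ by

$$
\rho=V^\star_d(b)-\max_kQ^\star_d(b,a_k),\qquad e=\hat V_d(\bar b)-\max_kQ^\star_d(b,a_k),
$$

with $\rho=e=0$ at depth $D$. Thus $\rho\ge0$ and

$$\hat V_d(\bar b)=V^\star_d(b)-\rho+e.\tag{2}$$

At an action node, let $\rho_i$ and $e_i$ belong to the $i$th child, and put

$$\xi_i=r_i+\gamma V^\star_{d+1}(bao_i)-Q^\star_d(b,a).$$

The theorem of [1] assumes that the VOO agents have bounded expected regret and that the weighted averages in the tree are close to the means they estimate. In the present notation these hypotheses are as follows.

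- **VOO bound.** Every call of EstimateV, given its input, has $\mathbb E\rho\le\mathcal R_{C_a}$.
- **POWSS bound.** With probability at least $1-p$, all action nodes satisfy

$$|\langle\xi\rangle|\le\epsilon,\qquad\langle\rho\rangle\le\mathcal R_{C_a}+\epsilon.\tag{3}$$

The proof in [1] applies its hypotheses to a surrogate for $Q^\star$. Appendix A.2 also covers that version, with the same conclusion.

**Theorem 1 (VOWSS Inequality [1]).** *Under the conditions of Appendix A.1, let $C_a$ and $C_s$ be widths for which the VOO and POWSS bounds hold. Let*

$$
\begin{aligned}
\eta(D)&=0, & \eta(d)&\ge\mathcal R_{C_a}+\gamma\,\eta(d+1),\\
\alpha(D-1)&=\epsilon+2pV_{\max}, & \alpha(d)&=(1+\gamma)(\epsilon+2pV_{\max})+\gamma\,\alpha(d+1),
\end{aligned}
$$

*and let $\eta_{C_a},\alpha_{C_s}$ be the maxima of these sequences. Then each belief node at each depth $d\in\{0,\dots,D-1\}$ satisfies*

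$$\mathbb E\big|V^\star_d(b)-\hat V_d(\bar b)\big|\le\eta(d)+\alpha(d)\le\eta_{C_a}+\alpha_{C_s}.$$

The sequence $\eta$ is that of [1], and $\alpha$ is no larger than the one stated there. The theorem follows from a deterministic lemma.

**Lemma 1 (Estimation Error).** *If (3) holds at all action nodes, then $|e|\le c_d$ at every belief node of depth $d<D$, where*

$$c_{D-1}=\epsilon,\qquad c_d=(1+\gamma)\epsilon+\gamma(\mathcal R_{C_a}+c_{d+1}).$$

The next two lemmas derive both hypotheses from the conditions of Appendix A.1. Here $L$ is the smoothness constant, $\bar\mu(r)$ bounds the relative volume of a ball from below, and $\kappa$ bounds the importance weights.

**Lemma 2 (VOO Bound).** *For every $r>0$, the VOO bound holds with*

$$\mathcal R_{C_a}=Lr+2V_{\max}\big(1-\omega\bar\mu(r)\big)^{C_a}.$$

**Lemma 3 (POWSS Bound).** *Let $\mathcal R_{C_a}$ be any valid VOO bound, and let $0<\epsilon\le V_{\max}$. Then the POWSS bound holds with*

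$$p=3\,(2KC_s)^D\exp\!\Big(-\frac{C_s\,\epsilon^2}{8\kappa^2V_{\max}^2}\Big).$$

With the best $r$ and the smallest admissible $\eta$, Lemma 2 gives $\eta_{C_a}\le\mathcal R_{C_a}/(1-\gamma)\to0$ as $C_a\to\infty$, uniformly in $C_s$. For fixed $C_a$ and large $C_s$, choose $\epsilon$ in Lemma 3 so that $p=1/C_s$. Then

$$\alpha_{C_s}=O\!\left(\frac{\kappa V_{\max}}{1-\gamma}\sqrt{\frac{D\log(KC_s)}{C_s}}\right)\longrightarrow0 .$$

So the regularity conditions alone imply that VOWSS attains any prescribed accuracy.

The appendix of [1] also quotes sufficient widths from [2] and [3]. They compare with these lemmas as follows.

- **Action width.** The quoted rate concerns VOO with exact evaluations, and it is not reproved here. Theorem 1 accepts it, or any other regret bound, wherever it applies. Lemma 2 gives a slower rate that holds however noisy the evaluations are.
- **State width.** The quoted condition is $p\ge3C_a(3C_aC_s)^D\exp(-C_st_{\max}^2)$, where $0<t_{\max}<\epsilon/(3\kappa V_{\max})$. It is derived in [3] for actions fixed in advance. In that case $K=C_a$, and Lemma 3 gives a smaller $p$. When VOO reacts to particle estimates, Lemma 3 uses $\log K\le C_a\log2$, and logarithmic dependence on $C_a$ is not claimed.

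## VI. Conclusion

The VOWSS inequality follows from splitting each backup error into sampling noise, the children's average regret and the children's average estimation error. Convergence uses only two features of VOO: it sometimes samples uniformly, and it sees the estimates only through comparisons. This analysis leaves open whether a state width logarithmic in $C_a$ suffices for the fully adaptive sampler.

## Appendix A. Mathematical Proofs

### A.1 VOWSS Conditions

As in [1], the value functions are taken to be measurable and the Voronoi cells to have positive volume, so that expectations and the sampler are defined. Beyond the setting of Section II, only the following regularity conditions of [1] are used.

1. **Bounded rewards.** $|R|\le R_{\max}$. All values and estimates therefore lie in $[-V_{\max},V_{\max}]$, where $V_{\max}=R_{\max}/(1-\gamma)$.

2. **Bounded Rényi divergence.** For every history $(a_1,o_1,\dots,a_d,o_d)$ with $d<D$, let $\mathcal Q^d$ be the law of a state trajectory simulated from $b_0$ under its actions. The normalized likelihood
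$$w(s_{0:d})=\frac{\prod_{t=1}^d\mathcal Z(o_t\mid a_t,s_t)}{\mathbb E_{\mathcal Q^d}\prod_{t=1}^d\mathcal Z(o_t\mid a_t,s_t)}$$
is at most $\kappa$, $\mathcal Q^d$-almost surely. This constant is $d_\infty^{\max}$ in [1]. Since $w$ has mean one, $\kappa\ge1$.

3. **Local smoothness.** For each depth and reachable belief, some optimal action $a^\star$ satisfies $V^\star_d(b)-Q^\star_d(b,a)\le L\operatorname{dist}(a,a^\star)$ for all $a$, where $\operatorname{dist}$ is the semi-metric used by VOO. The ball of radius $r>0$ about $a^\star$ has relative volume at least $\bar\mu(r)>0$ in $A$.

A belief node whose weights all vanish has no defined estimate. Almost surely it has weight zero in its parent's average, because $\mathcal Z(o_j\mid a,s_j')>0$ almost surely. Such nodes are ignored, and their errors and regrets are counted as zero.

### A.2 Proof of VOWSS Inequality

Write $\mathcal R=\mathcal R_{C_a}$ from now on.

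*Proof of Lemma 1.* Substituting (2) for each child into the definition of $\hat Q_d$ gives

$$\hat Q_d(\bar b,a)-Q^\star_d(b,a)=\langle\xi\rangle-\gamma\langle\rho\rangle+\gamma\langle e\rangle.\tag{4}$$

At depth $D-1$ the last two terms vanish, so (4) has absolute value at most $\epsilon=c_{D-1}$. At a smaller depth, (3) and backward induction bound its absolute value by $\epsilon+\gamma(\mathcal R+\epsilon)+\gamma c_{d+1}=c_d$. In both cases $e$ is a difference of two maxima over the same actions, so

$$|e|\le\max_k\big|\hat Q_d(\bar b,a_k)-Q^\star_d(b,a_k)\big|\le c_d.\qquad\blacksquare$$

*Proof of Theorem 1.* We always have $|e|\le2V_{\max}$, and Lemma 1 gives $|e|\le c_d$ with probability at least $1-p$. By (2),

$$\mathbb E\big|V^\star_d(b)-\hat V_d(\bar b)\big|\le\mathbb E\rho+\mathbb E|e|\le g_d:=\mathcal R+c_d+2pV_{\max}.$$

Now $g_{D-1}=\mathcal R+\alpha(D-1)$ and $g_d\le\mathcal R+(1+\gamma)(\epsilon+2pV_{\max})+\gamma g_{d+1}$. Comparing with the definitions of $\eta$ and $\alpha$ gives $g_d\le\eta(d)+\alpha(d)$. $\blacksquare$

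*Remark (the surrogate hypotheses of [1]).* The proof in [1] treats the action set as independent of the particles. It works with $U_D=0$ and

$$F_d(b,a)=\mathbb E[R(s,a)+\gamma U_{d+1}(bao)\mid b],\qquad U_d(b)=\mathbb E\max_kF_d(b,a_k).$$

Its regret hypothesis is $\sup_aF_d-U_d\le\mathcal R$. Its concentration hypothesis is that the weighted averages of the rewards and of the children's values $\max_kF_{d+1}$ are each within $\epsilon$ of their means.

To cover this version, define $\xi,\rho,e$ with $(U,F)$ in place of $(V^\star,Q^\star)$. Identity (4) holds with the same replacement, and the concentration hypothesis gives $|\langle\xi\rangle-\gamma\langle\rho\rangle|\le(1+\gamma)\epsilon$, or $\epsilon$ at the last depth. The argument above with $\mathcal R=0$ yields $\mathbb E|e|\le\alpha(d)$. The remaining error $V^\star_d(b)-\max_kF_d(b,a_k)$ is nonnegative because $F_d\le Q^\star_d$. By backward induction, its mean satisfies

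$$V^\star_d(b)-U_d(b)\le\mathcal R+\gamma\sup(V^\star_{d+1}-U_{d+1})\le\eta(d).$$

Adding the two bounds gives the same inequality.

### A.3 Proofs of the VOO and POWSS Bounds

*Proof of Lemma 2.* Whatever has happened before, each new action falls within distance $r$ of $a^\star$ with probability at least $\omega\bar\mu(r)$. If any action does, then $\rho\le Lr$. All of them miss with probability at most $(1-\omega\bar\mu(r))^{C_a}$, and $\rho\le2V_{\max}$ always. $\blacksquare$

*Proof of Lemma 3.* Put $N=C_s$ and $\tau=\epsilon/(2\kappa V_{\max})\le\frac12$.

**Step 1: Expand every candidate.** Give each belief node an independent seed and an action child for each of its $K$ candidates. Give each action node its own simulator calls. This enlarged tree can be grown from the root without computing any estimate. It has $K^{d+1}N^d$ action nodes at depth $d$.

EstimateV can be run from any belief node of this tree by reading the stored simulations. The run has the correct law, because each candidate is selected before anything in its subtree is read. This defines $\rho$ at every belief node as a function of the node's input and the random numbers in its subtree. The actual search tree is the part read by the run from the root, so it suffices to establish (3) throughout the enlarged tree.

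**Step 2: Set aside the particles that produced the observations.** Fix an action node of depth $d$ in the enlarged tree. Let $J$ be the set of particle indices whose observations label the path to it, so $|J|\le d$. Condition on the seeds along this path and on the random numbers that generate the particles in $J$ along it. This fixes the history, the belief $b$ and the action $a$.

Particles are never resampled, and weights do not affect their motion. The particles outside $J$ are therefore independent simulations under these fixed actions. Rescale the weights by a common factor so that they equal the normalized likelihoods of condition 2. Bayes' rule gives $\mathbb E[w_if(s_i)]=\int f\,db$ for bounded $f$ and $i\notin J$. Together with (1), this yields

$$\mathbb E\,w_i=1,\qquad\mathbb E[w_i\xi_i]=0\qquad(i\notin J).\tag{5}$$

Also, $w_i\le\kappa$ almost surely for every $i$. This includes $i\in J$: observations have densities, so the law of a trajectory given the history is absolutely continuous with respect to $\mathcal Q^d$.

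**Step 3: Bound one tail.** Let $y_i$ be one of the three sequences $\xi_i$, $-\xi_i$ and $\rho_i-\mathcal R$. If (3) fails at the node, then $\langle y\rangle>\epsilon$ for one of them.

In each case the $y_i$ lie in a fixed closed interval of length $2V_{\max}$ whose left end is at most $0$. If this interval does not contain $\epsilon$, then $\langle y\rangle>\epsilon$ is impossible. Otherwise

$$x_i=\frac{w_i(y_i-\epsilon)}{2\kappa V_{\max}}\in[-1,1],$$

and $\langle y\rangle>\epsilon$ implies $\sum_ix_i>0$. We claim that the positive variable $M=\prod_i(1+\tau x_i)$ satisfies

$$\mathbb E M\le(1+\tau)^{|J|}(1-\tau^2)^{N-|J|}\le2^d(1-\tau^2)^N.\tag{6}$$

The second inequality holds because $1/(1-\tau)\le2$. For the first, bound each factor with $i\in J$ by $1+\tau$ and treat the others as follows.

- If $y_i=\pm\xi_i$, these factors are independent and have mean $1-\tau^2$ by (5).
- If $y_i=\rho_i-\mathcal R$, first condition on all simulations along the path, including those at the node itself. The $\rho_i$ are then independent, since they use disjoint subtrees, and each has mean at most $\mathcal R$. The $i$th factor thus has conditional mean at most $1-\tau^2w_i$. Averaging over the independent weights with (5) proves the claim.

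By concavity, $\log(1+\tau x)$ lies above its chord on $[-1,1]$:

$$\log(1+\tau x)\ge\frac12\log(1-\tau^2)+\frac x2\log\frac{1+\tau}{1-\tau}.$$

Hence $\sum_ix_i>0$ forces $M\ge(1-\tau^2)^{N/2}$. Markov's inequality and (6) give

$$\mathbb P\big(\langle y\rangle>\epsilon\big)\le2^d(1-\tau^2)^{N/2}\le2^d\exp(-N\tau^2/2).$$

This bound does not depend on the variables conditioned on in Step 2, so it also holds unconditionally.

**Step 4: Sum over the tree.** A union bound over the three sequences and all action nodes shows that (3) fails somewhere with probability at most

$$3\sum_{d=0}^{D-1}K^{d+1}N^d\,2^d\exp(-N\tau^2/2)\le3(2KN)^D\exp\!\Big(-\frac{N\epsilon^2}{8\kappa^2V_{\max}^2}\Big).\qquad\blacksquare$$
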